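# A sharp lower bound for generic signal recovery from random samples of the phaseless periodic short-time Fourier transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many magnitudes of the periodic short-time Fourier transform (STFT), chosen uniformly at random, determine a generic signal $x\in\mathbb C^N$ when the window $w\in\mathbb C^W$ is generic. Suppose that the window positions are a fixed distance $\alpha<W$ apart, and put $d=\alpha\lfloor (W-1)/\alpha\rfloor$. We prove that, as $N\to\infty$, there is a sharp threshold at
$$M^*=\frac{N\log N}{d\,(1-N^{-1/(2d)})}.$$
If $W=o(N)$, the blind problem has the same threshold. Thus the bounds $4N$ and $4N+2W$, obtained by Bendory, Cheng and Edidin for designed samples, fail for random samples when $W\le0.31\log N$. Both drop to $(2+o(1))N$ when $\log N\ll W\ll N$. For a known window we also find the limiting probability that exactly $2N$ random samples suffice. The proofs rest on a matching condition for arbitrary sampling sets. It is necessary for every window, and it is sufficient for a generic window if $N$ is odd or if every two adjacent entries lie in a sampled window.

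## 1. Introduction

Let $x\in\mathbb C^N$ be a signal and let $w\in\mathbb C^W$ be a window, padded with zeros to length $N$. With indices taken modulo $N$, their STFT with step $L$ is
$$Y_{m,r}(x,w)=\sum_{n=0}^{N-1}x[n]\,w[rL-n]\,e^{-2\pi\iota nm/N},\qquad 0\le m<N,\quad 0\le r<R,$$
where $\alpha=\gcd(L,N)$ and $R=N/\alpha$. The window takes $R$ positions, spaced $\alpha$ apart. We assume throughout that $N\ge3$ and $\alpha<W\le N$, so that adjacent windows overlap.

Bendory, Cheng and Edidin [2] showed that fewer than $4N$ of the magnitudes $|Y_{m,r}|$ determine a generic signal when the window is generic and known. When the window is unknown, their bound is $4N+2W$. Their samples are designed: there are $2W-1$ at each of two or three adjacent positions, and $4\alpha-1$ at each further position used. Their experiments, on short real signals, instead draw $KN$ samples uniformly at random, and often succeed for small $K$.

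This paper determines how far the two bounds can be improved in that random model, for complex signals and fixed $\alpha$. The answer depends on the window length. If $W\ll\log N$, no bound linear in $N$ holds. If $W\gg\log N$, the constant $4$ can be replaced by any constant above $2$, and this remains true in the blind case as long as $W=o(N)$. If $W\gg\sqrt N$ and the window is known, exactly $2N$ samples suffice.

The results are stated in Section 2 and proved in Section 3, with two technical propositions deferred to the appendices. They concern uniqueness from exact data, and we make no claim about stability or algorithms.

**Motivation.** In ptychography, saturated or missing detector readings mean that the available magnitudes need not follow a prescribed pattern. One therefore wants to know whether a *given* set of samples determines the specimen. Counting parameters does not decide this, because a short window cannot use an excess of samples in one region to make up for a shortage in another. We show that this local shortage determines the threshold.

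**The phase retrieval problem.** Generic frames of $2N$ vectors determine generic signals [1], and Xu [15] recently proved that no smaller frame does. Generic uniqueness for the non-periodic STFT was established in [9] for a known window and in [3] for an unknown one. As in [2], the samples there are chosen to suit the proof. We know of no earlier criterion for arbitrary STFT sampling sets, or sharp threshold for random ones with short windows.

Several of our tools come from rigidity theory, which was related to phase retrieval in [13]. The necessity proof adapts Hendrickson's circle argument [6], and the sufficiency proof uses Connelly's stress matrices [5]. The resulting criterion is analogous to the Jackson–Jordán theorem for planar frameworks [8]. Bernstein's theorem on Hadamard products [4] describes the algebraic dependencies among phaseless measurements in terms of the matroid of the frame. It decides when there are finitely many solutions, but not when there is only one. Finally, isolating a product of Vandermonde determinants in a Gabor minor is an idea from [11, 12].

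## 2. Main results

A property holds *generically* if it holds outside the zero set of a nonzero polynomial in the real and imaginary parts of the variables. A set $\Lambda$ of samples $(m,r)$ is a *uniqueness set* if, for generic $(x,w)$, every $x'$ such that $(x',w)$ and $(x,w)$ have the same magnitudes on $\Lambda$ is of the form $e^{\iota\theta}x$.

It is a *blind uniqueness set* if, for generic $(x,w)$, every pair $(x',w')$ with the same magnitudes on $\Lambda$ is obtained by one of the trivial ambiguities of [2]. These are
$$x'[n]=e^{\iota\theta}x[n]/\gamma(n),\qquad w'[n]=\gamma(-n)\,w[n],\tag{2.1}$$
where $\gamma:\mathbb Z\to\mathbb C^*$ satisfies $\gamma(n+\alpha)=\omega\gamma(n)$ for an $R$-th root of unity $\omega$. If $w'=w$ has no zero entry, then $\gamma\equiv1$. Hence a blind uniqueness set is a uniqueness set.

Let $\Lambda_M$ be a uniformly random set of $M$ of the $RN$ samples. In the next three theorems, $\alpha$ and $\varepsilon\in(0,1)$ are fixed, $N\to\infty$, and $W$ may depend on $N$. We write
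$$h=\Big\lfloor\frac{W-1}{\alpha}\Big\rfloor,\qquad d=\alpha h,\qquad M^*=\frac{N\log N}{d\,(1-N^{-1/(2d)})}.$$

**Theorem 2.1 (Lower bound).** *If $M\le(1-\varepsilon)M^*$, then the following holds with probability tending to one. For every window $w$, almost every signal fails to be determined, up to a global phase, by its magnitudes on $\Lambda_M$.*

**Theorem 2.2 (Known window).**

*(a) If $M\ge(1+\varepsilon)M^*$, then $\Lambda_M$ is a uniqueness set with probability tending to one.*

*(b) If $W/\sqrt N\to c\in(0,\infty)$, then the probability that $\Lambda_{2N}$ is a uniqueness set tends to*
$$1-2\sum_{j\ge1}(8j^2c^2-1)\,e^{-4j^2c^2}.$$
*The limit is $0$ if $c=0$, and $1$ if $c=\infty$.*

**Theorem 2.3 (Unknown window).** *If $W=o(N)$ and $M\ge(1+\varepsilon)M^*$, then $\Lambda_M$ is a blind uniqueness set with probability tending to one.*

To interpret the threshold, write
$$K^*=\frac{M^*}{N}=\frac{2\theta_0}{1-e^{-\theta_0}},\qquad \theta_0=\frac{\log N}{2d}.$$
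Always $K^*>2$. We have $M^*\sim N\log N/d$ for $W\ll\log N$, and $M^*\sim2N$ for $W\gg\log N$. The value $K^*=4$ is reached at $d\approx0.314\log N$. The limit in Theorem 2.2(b) is about $0.74$ for $c=1$ and about $0.996$ for $c=1.5$.

These theorems rest on a deterministic criterion. Arrange the entries of $x$ on a cycle, and call its $N$ vertices and $N$ edges *cells*. A sample *covers* the $W$ vertices of its window and the $W-1$ edges between them. A *matching* assigns distinct samples to distinct cells that they cover. Consider the condition

**(M)** *After any one sample of $\Lambda$ is deleted, at least $2N-1$ cells can still be matched.*

Any $2W-1$ magnitudes at one position determine all the others at that position. We call $\Lambda$ *reduced* if it has at most $2W-1$ samples at each position, so reducing a set loses no information. Two samples at the same position are *opposite* if their indices $m$ differ by $N/2$.

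**Theorem 2.4 (Arbitrary sampling sets).** *Let $\Lambda$ be nonempty.*

*(a) If (M) fails, then for every window, almost every signal fails to be determined up to a global phase.*

*(b) If all $2N$ cells can be matched, then $\Lambda$ is a uniqueness set. This is the case whenever (M) holds and every edge is covered.*

*(c) If $\Lambda$ is reduced and satisfies (M), and at no position do its samples consist of a single opposite pair, then $\Lambda$ is a uniqueness set.*

*In particular, if $N$ is odd or every edge is covered, a reduced set is a uniqueness set if and only if it satisfies (M).*

**Remark 2.5.** The last hypothesis in (c) cannot simply be dropped. Let $N=4$, $W=2$ and $L=1$. Take three samples on the entries $\{0,1\}$, an opposite pair on $\{1,2\}$, and three samples on $\{2,3\}$. Then (M) holds. The opposite pair measures $|ax[1]\pm bx[2]|$ for some $a,b$. Multiplying $x[2]$ and $x[3]$ by the phase that conjugates $bx[2]/(ax[1])$ preserves all eight magnitudes.

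## 3. Proofs

### 3.1. Preliminaries

#### 3.1.1. Notation for the samples

Put $v_j=w[W-1-j]$ and $x_n=x[n-W+1]$. We write the sample $(m,r)$ as $s=(t,\zeta)$, with *position* $t=rL\bmod N$ and *frequency* $\zeta=e^{-2\pi\iota m/N}$. Then
$$y_s:=|Y_{m,r}|^2=|\ell_s(x)|^2,\qquad \ell_s(x)=\sum_{j=0}^{W-1}v_j\zeta^jx_{t+j}.$$
For fixed $t$, this is a trigonometric polynomial of degree $W-1$ in $\zeta$. Its coefficients are linear combinations of any $2W-1$ of its values.

#### 3.1.2. Matchings

The *deficiency* of a set $U$ of cells is $|U|$ minus the number of samples covering a cell of $U$. By Hall's theorem, the number of cells missed by a maximum matching equals the largest deficiency.

A *run* is a set of cyclically consecutive positions. For $0\le\delta\le1$ put
$$f_\delta(k)=(2\alpha+\delta)(k+1)-2W+1.$$
We say that $\Lambda$ satisfies $(H_\delta)$ if every run of $k<R$ positions carries at least $f_\delta(k)$ samples. Note that $f_\delta(0)\le0$.

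Given a run of $k<R$ positions, exactly $\max(f_0(k),0)$ cells are covered by no position outside it. Also, the positions covering any one cell form a nonempty run. Splitting the positions that cover a set $U$ into maximal runs therefore gives
$$\text{all cells can be matched}\iff|\Lambda|\ge2N\text{ and }(H_0)\text{ holds}.\tag{3.1}$$

A *circuit* is a minimal set of samples that cannot be matched to distinct cells. The sets that can be matched form a transversal matroid. Hence a sample lies in a circuit of $\Lambda$ exactly when deleting it does not decrease the size of a maximum matching.

#### 3.1.3. Fields of measurements

Regard $x,\bar x,v,\bar v$ as independent variables and let $\mathbb F=\mathbb C(x,\bar x,v,\bar v)$. For a set $S$ of samples, let $F_S=\mathbb C(y_s:s\in S)$.

Let $J$ be an arc of the cycle, or the whole cycle. We say that $S$ *determines* $J$ if $S$ covers only cells of $J$ and $x_n\bar x_{n'}\in F_S(v,\bar v)$ for all vertices $n,n'$ of $J$. Clearing denominators then gives polynomial identities
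$$Q(y_S,v,\bar v)\,x_n\bar x_{n'}=Q_{nn'}(y_S,v,\bar v),\qquad Q(y_S,v,\bar v)\ne0\text{ in }\mathbb F.\tag{3.2}$$
If $J$ contains all $N$ vertices, these show that $S$ is a uniqueness set. If two determined arcs share a vertex $k$, their union is determined by the union of the two sets, because $x_n\bar x_{n'}=(x_n\bar x_k)(x_k\bar x_{n'})/(x_k\bar x_k)$.

### 3.2. Proof of Theorem 2.4

#### 3.2.1. Step 1. Necessity

Fix any window, and suppose that $\Lambda\setminus\{s\}$ can be matched to at most $2N-2$ cells. Let $\Phi$ and $\Phi'$ be the maps sending $x$ to its squared magnitudes on $\Lambda$ and on $\Lambda\setminus\{s\}$.

Attach the coordinate $|x_n|$ to the vertex $n$, and the coordinate $\arg(x_{n+1}/x_n)$ to the edge $\{n,n+1\}$. Each measurement is a function of the coordinates of the cells it covers. A nonzero minor of the Jacobian in these $2N$ coordinates therefore yields a matching of the same size. Thus $\operatorname{rank}d\Phi'\le2N-2$ where no $x_n$ vanishes, and hence everywhere.

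Suppose first that the forms indexed by $\Lambda\setminus\{s\}$ have a common zero $\xi\ne0$. For almost every $x$ there is a $z\ne0$ with $|\ell_s(x+z\xi)|=|\ell_s(x)|$, and $x+z\xi$ is an inequivalent solution. So we may assume that the fibers of $\Phi'$ are compact.

If $\Phi$ has generic rank at most $2N-2$, then its fiber through almost every $x$ has dimension at least two, and we are done. Otherwise $\Phi$ and $\Phi'$ have generic ranks $2N-1$ and $2N-2$.

By the semialgebraic Sard theorem, the points where $\Phi'$ has smaller rank have an image of dimension less than $2N-2$. The preimage of that image is semialgebraic with empty interior, so it is a null set. For almost every $x$, the fiber of $\Phi'$ through $x$ is therefore a compact surface, and its quotient by the global phase is a union of circles. On the circle through $x$, the function $y_s$ has nonzero derivative at $x$. It consequently takes the same value at a second point. This proves (a).

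#### 3.2.2. Step 2. Sufficiency

The following propositions are proved in Appendices B and C.

**Proposition 3.1.** *A set of $2N$ samples that can be matched to the $2N$ cells determines the whole cycle.*

**Proposition 3.2.** *Let $S$ be a reduced circuit that leaves some edge uncovered. Suppose that at no position do its samples consist of a single opposite pair. Then the cells covered by $S$ form an arc, and $S$ determines this arc.*

Proposition 3.1 gives the first assertion of (b). Now suppose that (M) holds but not all cells can be matched, and let $U$ have deficiency one. No sample covers a cell of $U$, since deleting it would raise the deficiency to two. So $U$ is a single uncovered cell. It is an edge, because an uncovered vertex has two uncovered edges. This completes (b).

In the same situation, all other cells are covered, and (M) implies that every sample lies in a circuit. Assume the hypotheses of (c). If a circuit uses just an opposite pair at some position, then $\Lambda$ has a third sample there. Exchanging it for a member of the pair gives a circuit covering the same cells. By Proposition 3.2, each of the $N-1$ covered edges lies in a determined arc. Taking the union of these arcs proves (c). ∎

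### 3.3. Proof of Theorem 2.1

If $M<2N$, the claim follows from Theorem 2.4(a). We may therefore assume that $(1-\varepsilon)K^*\ge2$. Then $\theta_0$ is bounded away from zero and $h=O(\log N)$. Passing to a subsequence, assume that $\theta_0\to\theta\in(0,\infty]$.

Put $K'=(1-\varepsilon/2)K^*$, and select each sample independently with probability $K'/R$. With probability tending to one, the resulting set has at least $M$ elements, and a random $M$-element subset of it is distributed as $\Lambda_M$.

Call a run of $k$ positions *bad* if it carries fewer than $f_0(k)$ selected samples. Two disjoint bad runs give a set of cells of deficiency at least two. By Theorem 2.4(a), it suffices to find two such runs.

The number $X$ of samples in a run is binomial with mean $\mu=K'\alpha k$. Since $W\le\alpha(h+1)$, the run is bad whenever $X\le a:=2\alpha(k-h)$.

If $\theta=\infty$, take $k=h$. Then
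$$\Pr(X=0)=e^{-(1+o(1))K'd}=N^{-1+\varepsilon/2+o(1)}.$$

If $\theta<\infty$, put $\rho=\theta/(e^\theta-1)$ and take $k=\lceil h/(1-\rho)\rceil$. Both $a$ and $\mu$ are of order $\log N$, so Stirling's formula gives
$$\Pr(X=a)=e^{-I(\mu)-o(\log N)},\qquad I(\mu)=\mu-a+a\log(a/\mu).$$
For $\mu^*=K^*\alpha k$ we have $a\sim\mu^*e^{-\theta}$, and hence
$$I(\mu^*)\sim2\alpha k\theta-a\theta=2d\theta\sim\log N.$$
The function $I$ is convex, $I(a)=0$, and $a<\mu=(1-\varepsilon/2)\mu^*$. Therefore $I(\mu)\le(1-\varepsilon/2)I(\mu^*)$.

In both cases a run is bad with probability at least $N^{-1+\varepsilon/2-o(1)}$. There are $N^{1-o(1)}$ disjoint runs of length $k$, and they are independent. So at least two are bad with probability tending to one. ∎

### 3.4. Proof of Theorem 2.2

#### 3.4.1. Above the threshold

Passing to a subsequence, we assume that $h$ is constant or that $h\to\infty$. Part (a) follows from (3.1), Theorem 2.4(b) and the next lemma.

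**Lemma 3.3.** *If $M\ge(1+\varepsilon)M^*$, there is a constant $\delta\in(0,1]$ such that $\Lambda_M$ satisfies $(H_\delta)$ with probability tending to one.*

*Proof.* Put $K=M/N$. The number $X$ of samples in a run of $k$ positions is hypergeometric with mean $K\alpha k$. Its exponential moments are at most those of the corresponding binomial variable [7]. So for $\theta>0$,
$$\Pr\big(X<f_\delta(k)\big)\le\exp\big(\theta f_\delta(k)-K\alpha k(1-e^{-\theta})\big).\tag{3.3}$$

Suppose that $h$ is constant. Take $\delta=1/h$, so that $f_\delta(k)\le0$ for $k<h$. Choose a constant $\theta$ with $(1+\varepsilon)(1-e^{-\theta})\ge1+\varepsilon/2$. Since $K\ge(1+\varepsilon)\log N/d$, the bound (3.3) is at most $N^{-(1+\varepsilon/3)k/h}$ for large $N$. Its sum over $k\ge h$ and the $R$ starting positions tends to zero.

Suppose that $h\to\infty$. Take $\theta=\max\{(1+\varepsilon/2)\theta_0,\ \varepsilon/2\}$. Then
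$$K(1-e^{-\theta})\ge2\theta\,\frac{1+\varepsilon}{1+\varepsilon/2}.$$
For the first value of $\theta$ this follows from $K^*(1-e^{-\theta_0})=2\theta_0$. For the second it follows from $K^*>2$ and $1-e^{-\theta}\ge\theta/(1+\theta)$.

Choose $\delta\in(0,1]$ with $\alpha+\delta\le\alpha(1+\varepsilon)/(1+\varepsilon/2)$. Since $f_\delta(k)\le(2\alpha+\delta)k-2(d-\alpha)$, the bound (3.3) is at most
$$e^{-2\theta(d-\alpha)-\delta\theta k}\le N^{-(1+\varepsilon/2)(1-1/h)}\,e^{-\delta\varepsilon k/2}.$$
Again the sum over all runs tends to zero. ∎

#### 3.4.2. Exactly $2N$ samples

Let $D_k$ be the number of samples of $\Lambda_{2N}$ at the first $k$ positions, minus $2\alpha k$. Then $D_0=D_R=0$. The largest amount by which a run falls short of $2\alpha$ samples per position is $\Delta=\max D_k-\min D_k$.

If $\Delta<2(W-\alpha)$, then $(H_0)$ holds and $\Lambda_{2N}$ is a uniqueness set. If $\Delta>2(W-\alpha)$, then some set of cells has deficiency at least two, and $\Lambda_{2N}$ is not a uniqueness set.

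We can generate $\Lambda_{2N}$ from $2N$ independent draws by replacing the repetitions, whose expected number is $O(1)$. By Donsker's theorem, $\Delta/\sqrt{2N}$ converges in law to the range of a Brownian bridge. This range has the continuous distribution function [10]
$$u\mapsto1-2\sum_{j\ge1}(4j^2u^2-1)e^{-2j^2u^2}\qquad(u>0).$$
Since $2(W-\alpha)/\sqrt{2N}\to\sqrt2\,c$, part (b) follows. ∎

### 3.5. Proof of Theorem 2.3

We first take enough samples to determine the signal locally when the window is known. We then show that $o(N)$ further random samples remove the need to know the window. Throughout, $N$ is large and $W=o(N)$.

#### 3.5.1. Reduction to an equality of fields

Put $u_{t,j}=v_jx_{t+j}$ and $Z_{t,j,k}=u_{t,j}\bar u_{t,k}$. For a set $T$ of positions, let $E_T$ be the field generated over $\mathbb C$ by the $Z_{t,j,k}$ with $t\in T$. Write $E$ when $T$ consists of all positions. Clearly $F_\Lambda\subseteq E$.

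It suffices to prove that $F_\Lambda=E$. Indeed, clearing denominators then shows that if $(x,v)$ is generic and $(x',v')$ has the same magnitudes, then
$$v'_jx'_{t+j}=e^{\iota\theta_t}v_jx_{t+j}\qquad\text{for all }t,j.$$
Put $\gamma_j=v'_j/v_j$. Comparing $(t,j+\alpha)$ with $(t+\alpha,j)$ gives $\gamma_{j+\alpha}/\gamma_j=e^{\iota(\theta_t-\theta_{t+\alpha})}$. This number $\omega$ depends on neither $j$ nor $t$, and periodicity gives $\omega^R=1$. Extend $\gamma$ to $\mathbb Z$ by $\gamma_{n+\alpha}=\omega\gamma_n$. Then $\gamma_nx'_n/x_n$ is a constant phase, which is (2.1).

#### 3.5.2. Two lemmas on the window

For $0\le j<W-\alpha$, put $r_j=v_{j+\alpha}/v_j=u_{t,j+\alpha}/u_{t+\alpha,j}$. Let $\mathcal R$ be the set of all products $r_j\bar r_k$. Then $\mathcal R\subset E_{\{t,t+\alpha\}}$ for every position $t$.

We use the fact that an element belongs to a subfield $F\subseteq\mathbb F$ if it is fixed by every automorphism of the algebraic closure $\overline{\mathbb F}$ over $F$.

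**Lemma 3.4.** *If $S$ has $2W-1$ samples at each of four consecutive positions, then $\mathcal R\subset F_S$.*

*Proof.* It is enough to show that the samples at $t,t+\alpha,t+2\alpha$ generate a field containing $E_{\{t\}}$. The samples at $t$ give the coefficients of $P_t=p_tp_t^*$, where
$$p_t(z)=\sum_ju_{t,j}z^j,\qquad p_t^*(z)=\sum_j\bar u_{t,j}z^{W-1-j}.$$
The roots of $P_t$ are distinct and nonzero. Up to sign, each $Z_{t,j,k}$ is the leading coefficient of $P_t$, times an elementary symmetric function of the roots of $p_t$, times one of the roots of $p_t^*$. In particular it is algebraic over the coefficients of $P_t$.

Let $\mathbb F_0$ be generated by all the variables except $x_t$. It contains the leading coefficient of $P_t$ and all coefficients of $p_t^*$, $P_{t+\alpha}$ and $P_{t+2\alpha}$. The quadratic relation
$$u_{t,W-1}\,u_{t+2\alpha,W-1-\alpha}=u_{t+\alpha,W-1}\,u_{t+\alpha,W-1-\alpha},$$
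which is also used in [2], shows that $Z:=Z_{t,W-1,W-1}$ is algebraic over the coefficients of $P_{t+\alpha}$ and $P_{t+2\alpha}$.

Let $\sigma$ be an automorphism over $\mathbb C$ fixing the three polynomials. Then $\sigma Z$ is algebraic over $\mathbb F_0$. Up to sign, $\sigma Z$ is the leading coefficient of $P_t$ times the product of the roots of $\sigma p_t^*$. Hence the product of the common roots of $p_t$ and $\sigma p_t^*$ is algebraic over $\mathbb F_0$.

Extend the valuation of $\mathbb F_0(x_t)$ at $x_t=\infty$ to $\overline{\mathbb F}$. Nonzero elements algebraic over $\mathbb F_0$ have valuation zero. Every root of $p_t$ has negative valuation, because $x_t$ occurs only in the constant term. So $p_t$ and $\sigma p_t^*$ have no common root. Thus $\sigma$ preserves both sets of roots, and fixes every $Z_{t,j,k}$. ∎

**Lemma 3.5.** *Suppose that $S$ determines a proper arc $J$, and let $T$ be the set of positions whose windows lie in $J$. Then $E_T\subseteq F_S(\mathcal R)$.*

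*Proof.* Let $\sigma$ fix $F_S(\mathcal R)$. There is an $\omega\in\overline{\mathbb F}^{\,*}$ with $\sigma r_j=\omega r_j$ and $\sigma\bar r_j=\omega^{-1}\bar r_j$ for all $j$. Thus $\sigma v_j=\gamma_jv_j$ and $\sigma\bar v_j=\tilde\gamma_j\bar v_j$, for sequences satisfying $\gamma_{n+\alpha}=\omega\gamma_n$ and $\tilde\gamma_{n+\alpha}=\omega^{-1}\tilde\gamma_n$.

Identify $J$ with an interval of integers, and put $x'_n=\gamma_n\,\sigma x_n$ and $\bar x'_n=\tilde\gamma_n\,\sigma\bar x_n$. For $t\in T$,
$$\sigma Z_{t,j,k}=v_j\bar v_k\,x'_{t+j}\bar x'_{t+k}.$$
So $(x',\bar x',v,\bar v)$ has the same measurements on $S$ as $(x,\bar x,v,\bar v)$. Substituting it in (3.2) gives $x'_n\bar x'_{n'}=x_n\bar x_{n'}$. Hence $\sigma$ fixes $E_T$. ∎

#### 3.5.3. Determining short arcs

We draw samples independently and uniformly. Conditioned on its size, the set obtained from $M$ draws is uniform. By monotonicity, it suffices to show that $M$ draws are enough with probability tending to one. As before, assume that $h$ is constant or tends to infinity.

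Keep a draw only if neither it nor its opposite has appeared before, and stop when $\lceil(1+\varepsilon/2)M^*\rceil$ samples have been kept. Since $M^*=O(N\log N)$, the expected number of discarded draws is $O(\log^2N)$. The number kept in a run is again hypergeometric. So the proof of Lemma 3.3 shows that the kept set satisfies $(H_\delta)$ with probability tending to one.

Reduce this set by discarding all but $2W-1$ samples at every position that has more. The identity
$$f_\delta(k_1+1+k_2)=f_\delta(k_1)+(2W-1)+f_\delta(k_2)$$
and induction on the length of a run show that $(H_\delta)$ persists. Call the resulting set $S_0$.

**Lemma 3.6.** *Every edge lies in an arc of $O(W)$ vertices that is determined by a subset of $S_0$.*

*Proof.* By $(H_\delta)$, the edge is covered by some $s\in S_0$. Put $m=\lceil4W/\delta\rceil$. Consider only the $2m+1$ positions centered at that of $s$, their samples, and the cells of their windows. By Proposition 3.2, it suffices to show that $s$ lies in a circuit of this smaller set.

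If it does not, then $s$ covers a cell of some set $U$ of maximal deficiency. Split the positions covering $U$ into maximal runs, and split $U$ accordingly. By maximality, each part has nonnegative deficiency. Let $U_0$ be the part whose run contains the position of $s$, and let this run have length $k$. Then $|U_0|\ge f_\delta(k)$.

If the run contains neither of the two extreme positions, then no position outside it covers a cell of $U_0$. Hence $|U_0|\le f_0(k)<f_\delta(k)$. Otherwise $k>m$, and $|U_0|\le2\alpha(k-1)+2W-1<f_\delta(k)$. Both cases are contradictions. ∎

By taking unions, every window lies in a proper arc determined by a subset of $S_0$. Lemma 3.5 now gives
$$E=F_{S_0}(\mathcal R).\tag{3.4}$$

#### 3.5.4. Completing the recovery with $o(N)$ draws

Put $n=\lceil\sqrt{NW}\rceil$, so that $W\ll n\ll N$. By Lemma 3.6, some $S\subseteq S_0$ determines an arc $J$ having between $n$ and $2n$ vertices. Let $T$ be as in Lemma 3.5.

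Suppose that $F_S\subseteq F\subsetneq E_T$. By Lemmas 3.4 and 3.5, among any four consecutive positions of $T$ there is one at which fewer than $2W-1$ measurements belong to $F$. So at least $\lfloor|T|/4\rfloor(N-2W)$ measurements at positions in $T$ lie outside $F$. A draw finds one with probability at least $n/(6N)$. In the same way, by (3.4), if $F_{S_0}\subseteq F\subsetneq E$, then a draw lies outside $F$ with probability at least $1/5$.

*First stage.* Start with $S'=S$, and add to $S'$ every new draw whose position is in $T$. Let $F$ be the algebraic closure of $F_{S'}$ in $E_T$. Each added measurement outside $F$ raises the transcendence degree of $F_{S'}$. This can happen at most $2W$ times, since $E_T\subseteq F_S(v,\bar v)$. So after an expected number of at most $12WN/n=o(N)$ draws, $E_T$ is algebraic over $F_{S'}$.

We next bound the degree of this extension. The field $E_T$ involves $\nu\le4n+2W$ variables. Choose a transcendence basis of $E_T$ among the $y_s$ with $s\in S'$. Complete it, using variables, to a transcendence basis of the rational function field in these $\nu$ variables. All the chosen polynomials have degree at most $4$. By Bézout's inequality, the rational function field has degree at most $4^\nu$ over the field they generate. Adjoining independent transcendentals does not change the degree of a finite extension, so
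$$[E_T:F_{S'}]\le4^\nu.$$

*Second stage.* Start with $F=F_{S_0\cup S'}$. By (3.4), $E$ is the compositum of $F$ and $E_T$, so $[E:F]\le4^\nu$. Adjoin every further draw to $F$. As long as $F\ne E$, a draw at least halves $[E:F]$ with probability at least $1/5$. Thus $F=E$ after an expected number of at most $10\nu=o(N)$ draws.

With probability tending to one, at least $\varepsilon N-o(N)$ draws are available for the two stages. Markov's inequality completes the proof. ∎

## 4. Remaining cases

Theorem 2.4 leaves one family of reduced sets undecided. These satisfy (M), leave one edge uncovered, and have a position carrying just an opposite pair, so that $N$ is even. We do not know whether the obstruction of Remark 2.5 can occur for $W\ge3$.

The hypothesis $W=o(N)$ in Theorem 2.3 cannot be dropped. If $W$ is proportional to $N$, then $M^*\sim2N$, while there are about $2N+2W$ real unknowns. We have not determined the blind random threshold in that range.

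## Appendix A. A certificate of uniqueness

Let $(\ell_s)_{s\in S}$ be $2n$ nonzero linear forms on $\mathbb C^n$. A *stress* at $x$ is a vector $\omega\in\mathbb R^S$ with
$$\sum_s\omega_s\overline{\ell_s(x)}\,\ell_s=0.$$
The stresses form the left kernel of the Jacobian of $(|\ell_s|^2)_s$, whose rank is always at most $2n-1$.

Call the family *certified* if, at some $x$, the stresses form a line $\mathbb R\omega$ and the Hermitian form $\Omega=\sum_s\omega_s|\ell_s|^2$ has rank $n-1$. This is the largest possible rank, since $x$ lies in the kernel of $\Omega$. Being certified is therefore an open condition. It is unaffected by rescaling the forms or changing coordinates.

**Lemma A.1.** *Let $J$ have $n$ vertices, and let $S$ consist of $2n$ samples covering only cells of $J$. If their forms on $\mathbb C^J$ are certified for one window, then $S$ determines $J$.*

*Proof.* Over $\mathbb C(v,\bar v)$, the Jacobian of $y_S$ with respect to $(x,\bar x)$ has rank $2n-1$. Let $P$ be a nonzero polynomial relation of least degree among the $y_s$ over this field. Then $\omega=\nabla P(y_S)$ is nonzero, and by the chain rule it spans the left kernel of the Jacobian.

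The corresponding matrix $\Omega$ has entries in $F_S(v,\bar v)$. It annihilates $x$ on one side and $\bar x$ on the other. The vector $\omega$ is proportional to a vector of cofactors of the Jacobian, which we can choose to be nonzero at the certifying point. Specializing to that point shows that $\Omega$ has rank $n-1$.

Hence all ratios $x_k/x_1$ and $\bar x_k/\bar x_1$ lie in $F_S(v,\bar v)$. Any one measurement then gives $x_1\bar x_1$. ∎

Call a partition $S=B\sqcup C$, with $|B|=n-1$, *admissible* if:

- the forms in $B$ are independent, so that their common kernel is a line $\mathbb C\xi$;
- the forms in $C$ span the dual space, and none vanishes at $\xi$.

For $b\in B$, choose $\xi_b$ annihilated by all forms in $B$ except $\ell_b$, with $\ell_b(\xi_b)\ne0$. Define
$$g_b=\big(\ell_c(\xi_b)/\ell_c(\xi)\big)_{c\in C},\qquad V_I=\operatorname{span}_{\mathbb C}\{\mathbf 1,\ g_b:b\in I\}\quad(I\subseteq B).$$
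The space $V_I$ has dimension $|I|+1$. It does not depend on the choices, on the coordinates, or on the scaling of the forms. Call it *real* if $\overline{V_I}=V_I$.

**Lemma A.2.** *If $B\sqcup C$ is admissible and no $V_I$ with $I\ne\emptyset$ is real, then the family is certified.*

*Proof.* Normalize $\ell_b(\xi_b)=1$. Let $U_b$ be the span of $\operatorname{Re}g_b$ and $\operatorname{Im}g_b$ in $\mathbb R^C/\mathbb R\mathbf 1$. For $I\ne\emptyset$,
$$\dim\sum_{b\in I}U_b=\dim_{\mathbb C}(V_I+\overline{V_I})-1\ge|I|+1.$$
Rado's theorem [14] says that a family of subspaces has independent representatives if every $k$ of them span a space of dimension at least $k$. Fix $b_0\in B$, and apply it to the $U_b$ with $b\ne b_0$, modulo the plane $U_{b_0}$. We obtain $\eta\in\mathbb C^B$ such that
$$\mathbf 1,\qquad\operatorname{Im}(\eta_bg_b)\ \ (b\in B),\qquad\operatorname{Re}(\eta_{b_0}g_{b_0})\tag{A.1}$$
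form a basis of $\mathbb R^C$. A generic $\eta$ has this property for all $b_0$ at once.

For small $\tau>0$, take $x=\xi+\tau\sum_b\eta_b\xi_b$ and put $\sigma_c=\omega_c|\ell_c(x)|^2$. Evaluated on the basis $\xi,\eta_b\xi_b$, the stress equation becomes
$$\sum_c\sigma_c\frac{\ell_c(\xi)}{\ell_c(x)}=0,\qquad\tau\omega_b|\eta_b|^2+\sum_c\sigma_c\frac{\eta_b\ell_c(\xi_b)}{\ell_c(x)}=0\quad(b\in B).$$
The real parts of the equations indexed by $B$ determine the $\omega_b$. Their imaginary parts imply the imaginary part of the first equation, because $\ell_c(\xi)+\tau\sum_b\eta_b\ell_c(\xi_b)=\ell_c(x)$.

This leaves $n$ real equations for $\sigma\in\mathbb R^{n+1}$. As $\tau\to0$, they tend to the independent equations $\sigma\perp\mathbf 1$ and $\sigma\perp\operatorname{Im}(\eta_bg_b)$. So for small $\tau$ the stresses form a line, and we may normalize $\sigma\to\sigma^0\ne0$. By (A.1),
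$$\tau\omega_b\to-|\eta_b|^{-2}\,\sigma^0\cdot\operatorname{Re}(\eta_bg_b)\ne0,$$
while $\tau\omega_c\to0$ for $c\in C$. Thus $\tau\Omega$ tends to a form of rank $n-1$. ∎

Suppose now that the forms depend rationally on complex parameters and that the partition is generically admissible. If $V_I$ is not constant, then some ratio of its Plücker coordinates is a nonconstant rational function, which is real only on a null set. Hence:

**(A.2)** *If no $V_I$ with $I\ne\emptyset$ is both constant and real, then the family is certified for almost every parameter.*

## Appendix B. Proof of Proposition 3.1

### B.1. A degenerate window

Unroll the cycle. Number the cells so that vertex $n$ is cell $2n-1$ and edge $\{n,n+1\}$ is cell $2n$. The sample matched to cell $i$ has a unique integer position $t_i$ whose window covers $i$, and $t_{i+2N}=t_i+N$.

If $t_i>t_{i+1}$, exchanging the two samples in every period gives another matching and decreases the sum of $(i-2t_i)^2$ over a period. We may therefore assume that $t_i$ is nondecreasing.

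A *block* is a maximal interval of cells with the same $t_i=t$, and we identify it with its samples. Let $J_t=[a_t,a_t+e_t]$ consist of its vertices and the endpoints of its $e_t$ edges. Then $J_t$ lies in the window at $t$, and the right endpoint of each $J_t$ is the left endpoint of the next.

The sequence $t_{2n}-n$ is periodic. So there are a real number $\beta$ and an $N$-periodic real function $\phi$ with
$$\phi(n+1)-\phi(n)=t_{2n}-n-\tfrac12-\beta.$$
For $q>0$ and $u\in\mathbb C^*$, take the window $v_j=q^{j^2/2+\beta j}u^j$ and change coordinates by $x_n=q^{\phi(n)}u^{-n}X_n$. Periodicity becomes $X_{n+N}=\kappa X_n$, where $\kappa=u^N$.

In a form at position $t$, the coordinate $X_n$ is multiplied by $q^{\psi_t(n)}$, where
$$\psi_t(n)=\tfrac12(n-t)^2+\beta(n-t)+\phi(n),\qquad\psi_t(n+1)-\psi_t(n)=t_{2n}-t.$$
Thus $\psi_t$ is minimal exactly on $J_t$. After rescaling, the form of the sample $(t,\zeta)$ tends as $q\to0$ to
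$$X\mapsto p_t(\zeta),\qquad p_t(z)=\sum_{n\in J_t}X_nz^{n-a_t}.\tag{B.1}$$
By openness and Lemma A.1, it suffices to certify these limit forms for one $\kappa\in\mathbb C^*$.

### B.2. The limit forms are certified

We first show that the $N$ forms matched to vertices are independent for generic $\kappa$. A term of their determinant corresponds to a bijection $\pi:\mathbb Z\to\mathbb Z$ with $\pi(n+N)=\pi(n)+N$ and $\pi(n)\in J_{t_{2n-1}}$. Such a bijection preserves the order of vertices in different blocks. It therefore translates the vertex sets of all blocks by one integer $k$, and the term contains the factor $\kappa^k$. The terms with $k=0$ add up to a nonzero multiple of a product of Vandermonde determinants. This product is nonzero because the frequencies in a block are distinct.

Renumber the blocks of one period as $1,\dots,T$, so that block $T$ contains an edge. We have $T\ge2$, since a window covers fewer than $2N$ cells. A vector $X$ amounts to polynomials $p_1,\dots,p_T$ with $\deg p_t\le e_t$, such that the coefficient of $z^{e_t}$ in $p_t$ equals $p_{t+1}(0)$. Here $p_{T+1}=\kappa p_1$.

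Let $c_*$ be a sample matched to an edge of block $T$. Let $B$ consist of the other samples matched to edges, and let $C$ consist of $c_*$ and the samples matched to vertices. Let $A_t(z)$ be the product of $1-z/\zeta_b$ over the $b\in B$ in block $t$.

The common kernel of $B$ is a line. It is spanned by the vector $\xi$ with
$$p_t=k_tA_t\quad(t<T),\qquad p_T=k_TA_T\cdot(1-\gamma z),$$
where the $k_t$ are nonzero constants and $\gamma$ is a nonzero constant multiple of $\kappa$. So the partition is admissible for generic $\gamma$.

We obtain $\xi_b$ by multiplying these polynomials by the following factors.

- If $b$ lies in a block $t<T$, use $1$ before block $t$, use $1/(1-z/\zeta_b)$ in block $t$, use $0$ between blocks $t$ and $T$, and use $-\gamma z/(1-\gamma z)$ in block $T$.
- If $b$ lies in block $T$, use $z/\big((1-z/\zeta_b)(1-\gamma z)\big)$ in block $T$, and $0$ elsewhere.

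The coordinate $g_b(c)$ is the value at $\zeta_c$ of the factor for the block of $c$. In both cases $g_b$, as a function of $\gamma$, has a pole at $\gamma=1/\zeta_{c_*}$ in the coordinate $c_*$ and in no other coordinate.

Suppose that some $V_I$ with $I\ne\emptyset$ is constant. It then contains the residue at this pole, and hence the unit vector at $c_*$. This means that, for generic $\kappa$, some nonzero $X$ is annihilated by all forms matched to vertices. That contradicts their independence. So (A.2) applies. ∎

## Appendix C. Proof of Proposition 3.2

### C.1. The partition

By Hall's theorem and minimality, the cells covered by $S$ are connected and number $|S|-1$. They form an arc, whose vertices we call $1,\dots,n$. Thus $|S|=2n$. Number the cells $1,\dots,2n-1$ as in Appendix B, and number the samples so that $t_1\le\dots\le t_{2n}$.

After the first or the last sample is deleted, the others can be matched to the cells. By the exchange argument of Appendix B, they can be matched in order. So sample $i$ covers the cells $i-1$ and $i$, whenever these exist. In particular, samples $2k$ and $2k+1$ cover the edge $\{k,k+1\}$, and the last three samples have the same position.

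A *block* is the set of samples at one position. There are at least two blocks, because $S$ is reduced. Put
$$B=\{2,4,\dots,2n-2\},\qquad C=\{1,3,\dots,2n-1\}\cup\{2n\}.$$
Given a block, let $\nu$ be the number of samples of $C$ minus the number of samples of $B$ in the earlier blocks. Let $\nu'$ be the same difference with the block included. Then $\nu,\nu'\in\{0,1\}$, except that $\nu'=2$ for the last block.

We are free to order the frequencies within each block. With products and sums taken over the $b\in B$ and $c\in C$ of the block, we choose the order so that
$$\prod\zeta_b\ne-\prod\zeta_c\quad\text{if }\nu=\nu'=1,\qquad\qquad\sum\zeta_b\ne\sum\zeta_c\quad\text{if }\nu'=0.\tag{C.1}$$

The first requirement holds by hypothesis if the block has two samples. A larger block with $\nu=\nu'=1$ contains $b$ and $c$ with $\zeta_b^2\ne\zeta_c^2$, and exchanging them changes the ratio of the products. The second requirement is automatic if the block has one sample. Otherwise, exchanging some $b$ and $c$ changes the difference of the sums.

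### C.2. Two limits

Take $v_j=q^{j^2/2}$ and let $q\to0^+$. After rescaling forms and coordinates, the form of sample $i$ is the Vandermonde row $(z_i^{k-1})_{k=1}^n$, where $z_i=q^{-t_i}\zeta_i$, with the entries outside its window replaced by zero.

Suppose that $n$ samples are listed in order and that the $k$-th covers vertex $k$. Then their determinant is $1+o(1)$ times the full Vandermonde determinant. Indeed, by the rearrangement inequality, the dominant terms of the latter come from the permutations that respect the order of the positions. These terms use no deleted entry, and their sum is a nonzero multiple of a product of Vandermonde determinants in the frequencies.

This applies to $B\cup\{c\}$ and to $C\setminus\{c\}$ for every $c\in C$. In particular, the partition is admissible for small $q$, and hence for a generic window.

Let $\sum_c\mu_c\ell_c=0$ be the linear relation among the forms in $C$, and put $\lambda_c=\mu_c\ell_c(\xi)$. Then $\sum_c\lambda_cg(c)=0$ for every $g\in V_B$. Up to signs and a common factor, $\lambda_c$ is the product of the determinants of $C\setminus\{c\}$ and $B\cup\{c\}$. Comparing with the full Vandermonde rows gives, up to a common factor,
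$$\lambda_c=(1+o(1))\operatorname{Res}_{z_c}\Psi,\qquad\Psi(z)=\frac{\prod_{b\in B}(z-z_b)}{\prod_{c\in C}(z-z_c)}.$$

Fix a block at position $t$. After normalization, $\Psi(q^{-t}z)$ converges away from $0$ and the poles of the limit to
$$\rho(z)=z^{-\nu}\,\frac{\prod(z-\zeta_b)}{\prod(z-\zeta_c)},$$
where the products are over the block. At infinity, $\rho(z)\sim z^{-\nu'}$.

The residues belonging to this block converge to those of $\rho$. Integrating over a small circle shows that the sum of the residues belonging to earlier blocks converges to $\operatorname{Res}_0\rho$.

Each earlier residue is also bounded in this normalization. Its order of magnitude is that of $|z\Psi(z)|$ at the scale of its own block, and between consecutive scales $|z\Psi(z)|$ grows like $|z|^0$ or $|z|^1$. So the factors $1+o(1)$ do not affect the limit of the sum.

We conclude the following. If a fixed vector $g$ lies in $V_B$ for all small $q$, equals $1$ on the earlier blocks and equals $0$ on the later ones, then
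$$\operatorname{Res}_0\rho+\sum_{c\text{ in the block}}g(c)\operatorname{Res}_{\zeta_c}\rho=0.\tag{C.2}$$

The second limit concerns the vectors $g_b$. Match sample $i$ to cell $i$ for $i<2n$, and apply the scaling of Appendix B with $\beta=0$, $u=1$ and no periodicity. All $2n$ forms tend to the forms (B.1). In the limit, the common kernel of $B$ is the line given by $p_t=k_tA_t$, and no form in $C$ vanishes on it. As in Appendix B, we can therefore choose $\xi_b$ so that $g_b$ tends to
$$g_b^0(c)=\begin{cases}1&\text{if }c\text{ is in an earlier block than }b,\\ 1/(1-\zeta_c/\zeta_b)&\text{if }c\text{ is in the block of }b,\\ 0&\text{if }c\text{ is in a later block.}\end{cases}$$

### C.3. No $V_I$ is constant and real

Suppose that $V_I$ is real and independent of the window, and let $b\in I$. Then $V_I$ contains $g_b^0$ and $\operatorname{Re}g_b^0$, so both satisfy (C.2) for the block of $b$.

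On this block $\operatorname{Re}g_b^0=\frac12$. For this vector the left side of (C.2) is therefore $\frac12(\operatorname{Res}_0\rho+\Sigma)$, where $\Sigma$ is the sum of all finite residues of $\rho$. Equivalently, $\Sigma$ is the coefficient of $1/z$ in the expansion of $\rho$ at infinity. There are five cases.

1. **$\nu'=0$.** For $g_b^0$, the left side of (C.2) is the sum of the finite residues of $\rho(z)/(1-z/\zeta_b)$. This equals $-\zeta_b\ne0$.
2. **$(\nu,\nu')=(0,1)$.** For $\operatorname{Re}g_b^0$, it equals $\frac12$.
3. **$(\nu,\nu')=(1,1)$.** For $\operatorname{Re}g_b^0$, it equals $\frac12\big(\prod\zeta_b/\prod\zeta_c+1\big)$, which is nonzero by (C.1).
4. **$(\nu,\nu')=(1,2)$.** For $\operatorname{Re}g_b^0$, it equals $\frac12\operatorname{Res}_0\rho\ne0$.
5. **$(\nu,\nu')=(0,2)$.** The vector $2\operatorname{Re}g_b^0-\mathbf 1\in V_I$ equals $0$ on the last block and $1$ elsewhere. Apply (C.2) to it at the preceding block, which has $\nu'=0$. The left side is $\sum\zeta_c-\sum\zeta_b$, taken over that block, and this is nonzero by (C.1).

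Every case contradicts (C.2). By (A.2), the forms are certified for some window, and Lemma A.1 shows that $S$ determines the arc. ∎
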